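# The Strong Converse Exponent of Successive Refinement with Causal Decoder Side Information Is Uncomputable for Three or More Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-user successive refinement problem with causal decoder side information has a single-letter rate-distortion region. Zhou and Hero (2019) proved that the non-excess-distortion probability decays exponentially outside this region and asked for the exact exponent. We show that for every $k\ge3$, no algorithm approximates this exponent to within any fixed additive constant. The input is a rational source on arbitrary finite alphabets, and the result holds with $0$–$1$ distortion measures, zero distortion levels and a single nonzero rate. The proof shows that conditioning on the success of one user lets the encoder control the correlated side information of the others. The same mechanism reproduces, up to a known offset and to any accuracy, the strong converse exponent of any discrete memoryless broadcast channel with $k-1$ receivers at rates that are logarithms of integers. Uncomputability follows by a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick. Computability for two users remains open.

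## I. Introduction

In the $k$-user causal successive refinement problem, a memoryless source sequence $X^n$ is encoded into messages $S_1,\dots,S_k$. User $j$ receives the first $j$ messages and must estimate $X_i$ as soon as its side information symbol $Y_{j,i}$ arrives. The code succeeds if every user meets its distortion level.

The rate-distortion region is single-letter, and it is achieved by decoders that ignore past side information. Zhou and Hero [1] showed that outside the region the success probability vanishes exponentially. They bounded the exponent from below and left its exact value open. We prove that this question has no computable answer once there are three users.

### A. Related Works

The rate-distortion region is due to Weissman and El Gamal [2] for one user and to Maor and Merhav [3] for two. The $k$-user version is stated in [1].

Exact strong converse exponents have been found for several problems with single-letter regions. The exponent of a discrete memoryless channel is due to Arimoto [4] and to Dueck and Körner [5]. For source coding with side information, Oohama's method [6], on which [1] is based, gives positive exponents. Takeuchi and Watanabe [7] then found the exact exponent of the Wyner–Ahlswede–Körner problem, and Watanabe [8] found that of the Wyner–Ziv problem. Both answers are single-letter. Their converses condition on success, following [9], [10], and so does ours.

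Undecidability results are known for network coding and entropy regions [11]–[13]. The capacity of Gaussian networks [14] and the quantum capacity [15] were recently shown to be uncomputable. These results concern first-order questions, whereas the first-order problem here is solved. Our source of undecidability is the work on the Aldous–Lyons conjecture in [16], [17], which builds on $\mathrm{MIP}^*=\mathrm{RE}$ [18].

### B. Main Contribution and Challenges

Our main result is Theorem 3. Its proof has three parts.

First, we create a channel where the model has none. The law of the side information does not depend on the code. We give the last user a task that succeeds exactly when a symbol unknown to the encoder takes a value chosen by the encoder. Conditioned on success, this symbol is the input of a broadcast channel, which can carry future source symbols to the other users. This resembles communication through actions [19], although here no user observes another's action.

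Second, we design a three-receiver network whose achievable rates measure a combination of three output entropies, of the kind studied in [20, Ch. 15]. The difficulty is that the last user is one of the receivers and also sees the channel input.

Third, we choose three channels so that a nearly optimal input must permute independent bits across time according to an approximate action of a free group. The optimal value then approximates the value of a subgroup test.

## II. Problem Formulation and Existing Results

### Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $d_{\rm H}$ is the Hamming distance between sequences. Alphabets are finite, except for the Gaussian channels in (T3) and Section V. In proofs we omit the superscript $n$ from sequences.

### A. Problem Formulation

Let $(X_i,Y_{1,i},\dots,Y_{k,i})$ be i.i.d. with law $P_{XY^k}$, and let $d_j:\mathcal X\times\hat{\mathcal X}_j\to[0,\infty)$.

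**Definition 1.** A code of length $n$ and rates $R^k$ consists of messages $S_j=f_j(X^n)$, each taking at most $e^{nR_j}$ values, and estimates
$$\hat X_{j,i}=\phi_{j,i}(S_1,\dots,S_j,Y_{j,1},\dots,Y_{j,i}).$$
It *succeeds* if $\sum_i d_j(X_i,\hat X_{j,i})\le nD_j$ for all $j\in[k]$.

Here $R_j$ is the rate of the $j$-th message, which differs from the convention of [1] by a linear change of coordinates. Let $\mathrm P_{\rm c}^*(n)$ be the largest success probability. The *strong converse exponent* is
$$E:=\inf_n\,-\frac1n\log \mathrm P_{\rm c}^*(n).\tag{1}$$
Codes can be concatenated, so the infimum is a limit whenever $\mathrm P_{\rm c}^*(1)>0$. This holds for all sources constructed below.

**Definition 2.** A *simple instance* has $k=3$, a rational pmf $P_{XY^3}$, distortion measures with values in $\{0,1\}$, levels $D_1=D_2=D_3=0$, and rates $(0,0,\log\ell)$ with $\ell$ a power of two.

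### B. Existing Results

By [1, Theorem 1], the rate-distortion region consists of the tuples with
$$R_j\ge I(X;W_j|W^{j-1}),\qquad D_j\ge\mathbb E\,d_j(X,\phi_j(W^j,Y_j)),\qquad j\in[k],$$
for some maps $\phi_j$ and some $W^k-X-Y^k$ with explicit cardinality bounds. The main result of [1] implies that $E>0$ outside this region.

A *subgroup test* consists of a finitely generated free group $\mathbb F$, a finite nonempty set $\mathcal K\subset\mathbb F$, and a function $f:\{0,1\}^{\mathcal K}\to\mathbb Q\cap[0,1]$. For a homomorphism $w\mapsto\sigma_w$ from $\mathbb F$ to the permutations of $[n]$, put
$$\operatorname{val}(\sigma):=\frac1n\sum_{i\in[n]}f\big((\mathbf 1\{\sigma_w(i)=i\})_{w\in\mathcal K}\big).$$
The *sofic value* $\operatorname{val}$ is the supremum of $\operatorname{val}(\sigma)$ over $n$ and $\sigma$. In [16], $f$ is presented as an average of $0$–$1$ challenges.

**Theorem 1** ([16], [17]). *No algorithm, given a subgroup test and a rational $\varepsilon>0$, computes its sofic value to within $\varepsilon$.*

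We also use five standard facts.

**(T1)** For random sequences $Y,Y'\in\mathcal Y^n$ and $0<a\le1$,
$$H(Y|Y')\le na+\log(|\mathcal Y|/a)\,\mathbb E\,d_{\rm H}(Y,Y').$$
This form of Fano's inequality follows by comparison with the memoryless kernel proportional to $1$ when $y=y'$ and to $a/|\mathcal Y|$ otherwise.

**(T2)** (Marton [21].) A law $Q$ and a product law $P$ on $\mathcal Y^n$ have a coupling with $\mathbb E\,d_{\rm H}/n\le\sqrt{D(Q\|P)/(2n)}$.

**(T3)** ([22], [23].) Let $\Phi$ be a finitely supported random vector. Observe each $\sqrt{x_a}\,\Phi_a$ in independent standard Gaussian noise, where $x_a>0$ is its signal-to-noise ratio (SNR). If $I$ is the mutual information and $\Gamma$ is the posterior covariance matrix of $\Phi$, then
$$\frac{\partial I}{\partial x_a}=\frac12\,\mathbb E\,\Gamma_{aa},\qquad \frac{\partial^2 I}{\partial x_a\partial x_b}=-\frac12\,\mathbb E\,\Gamma_{ab}^2 .$$

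**(T4)** (Powers–Størmer [24].) Positive semidefinite matrices satisfy $\|A^{1/2}-B^{1/2}\|_2^2\le\|A-B\|_1$, in the Hilbert–Schmidt and trace norms.

**(T5)** (Friedgut–Kalai–Naor [25].) There is an absolute integer constant $\kappa$ with the following property. Let $(U_j)$ be independent uniform signs, let $Z$ be a random sign on the same space, and put $x=1-\sum_j(\mathbb E ZU_j)^2$. Then $\mathbb E(Z-Z')^2\le\kappa x$ for some $Z'$ of the form $\pU_j$ or $-U_j$.

The theorem in [25] assumes that $Z$ is a function of $(U_j)$. The general case follows by applying it to the sign of the linear projection of $Z$, since this sign is at least as close to the projection as $Z$ is.

## III. Main Results

### A. Preliminaries

A *network* consists of:

- an input alphabet $\mathcal J$ of size $m$;
- i.i.d. data $M\in\mathcal M$ and an independent i.i.d. state $N$;
- a memoryless channel $W(B_1,\dots,B_k|J,N)$;
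- demands $\psi_1(M),\dots,\psi_k(M)$.

A *scheme* of length $b$ maps $(M^b,N^b)$ to $J^b$. It succeeds if, for every $j$, receiver $j$ recovers all $b$ values of $\psi_j(M)$ from $B_j^b$. Decoding in a network need not be causal.

Given a network and an integer $\ell>\max(m,4)$, we define its *associated source*. Let $L:\mathcal J\to[\ell]$ be a uniformly random injection, whose values we call labels. Let $T:\mathcal J\to[\ell]$ be an independent uniformly random map, whose values we call tags. Put $G=(L,T)$, with alphabet $\mathcal G$. Take $G$, $(M,N)$ and a uniform $J\in\mathcal J$ independent, draw $B=(B_1,\dots,B_k)$ from $W(\cdot|J,N)$, and set
$$X=(G,M,N),\qquad Y_j=B_j\quad(j<k),\qquad Y_k=(B_k,J,T(J)).$$

User $j<k$ has distortion $0$ if it outputs $\psi_j(M)$, and $1$ otherwise. User $k$ outputs an estimate of $\psi_k(M)$ together with a *certificate* $(a,t,l)\in\mathcal J\times[\ell]^2$. The certificate is *valid* if $T(a)=t$ and $L(a)=l$. User $k$ has distortion $0$ if the estimate is correct and the certificate is valid, and $1$ otherwise.

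All distortion levels are zero and the rates are $(0,\dots,0,\log\ell)$. We write $S$ for the only nontrivial message.

Roughly, user $k$ knows one tag, and its rate pays for one label. It therefore succeeds only when $J$ is the input whose label the encoder sent. The following key lemma makes this precise.

**Lemma 2.** *Let $E$ be the exponent of the associated source.*

*(i) If the network has a scheme of length $b$ with success probability $p$, then $E\le\log m-\frac1b\log p$ for every $\ell$.*

*(ii) From the alphabet sizes and a rational $\eta>0$, one can compute a power of two $\ell$ with the following property. For any $n$, take an optimal code, put $c_n=-\log\mathrm P_{\rm c}^*(n)$, and let $Q$ be the law of $(X^n,J^n,B^n)$ conditioned on success. Then*
$$\Delta:=D(Q_X\|P_X^n)+D(Q_{B|XJ}\|W^n|Q_{XJ})\le c_n-n\log m+\eta n,\tag{2}$$
$$H_Q(G,\psi_k(M)\,|\,S,J,B_k)\le H_Q(G)-H_Q(S)+\Delta.\tag{3}$$

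The proof is in Appendix A.

### B. Main Results

**Theorem 3.** *For every constant $\Gamma_0>0$, there is no algorithm that, given a simple instance, outputs a number within $\Gamma_0$ of its strong converse exponent. The same holds for each fixed $k>3$.*

We make three remarks.

First, the theorem excludes every general formula for $E$ that can be evaluated numerically. This includes nested minima and maxima of continuous combinations of entropies and divergences over simplices of computable dimension, whether single-letter or finite-letter.

Second, the obstruction lies in the converse. By (1), exhaustive search gives upper bounds converging to $E$. Hence no algorithm can list lower bounds that converge to $E$ for every simple instance.

Third, the alphabets are part of the input. We do not exhibit a single source whose exponent is a noncomputable number.

The next theorem does not use Theorem 1. Consider a broadcast channel with $k-1$ receivers and private messages uniform on $[q_j]^n$, for fixed integers $q_j\ge1$. Let $E_{\rm BC}$ be its strong converse exponent, defined as in (1) from the optimal probability that all receivers decode correctly.

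**Theorem 4.** *For every $k\ge2$, every such channel with $m$ inputs, and every $\eta>0$, there is a $k$-user causal successive refinement instance with*
$$E_{\rm BC}-\eta\le E-\log m\le E_{\rm BC}.$$

By Kosut and Kliewer [26], $E_{\rm BC}=0$ exactly when $(\log q_j)_j$ is in the capacity region. The three-user exponent therefore encodes the capacity problem of the general two-receiver broadcast channel.

## IV. Proofs of Theorems 3 and 4

### A. Proof of Theorem 4

Take a network with no state, uniform data $M=(M_1,\dots,M_{k-1})$, demands $\psi_j(M)=M_j$ for $j<k$, and constant $B_k$ and $\psi_k$. Lemma 2(i) gives the upper bound.

For the lower bound, we may assume that $\eta$ is rational. Choose $\ell$ by Lemma 2(ii), and put $Q'=P_M^n\,Q_{GJ|M}\,W^n$. Under $Q'$, the first $k-1$ users decode a broadcast code with a stochastic encoder. They are therefore all correct with probability at most $e^{-nE_{\rm BC}}$. Under $Q$ they are always correct. Thus
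$$\Delta\ge D(Q\|Q')\ge nE_{\rm BC},$$
and (2) completes the proof. ∎

### B. Preliminaries for Theorem 3

Consider three channels with a common input $Z=(U,A)\in\mathcal Z=\mathcal U\times\mathcal A$ and outputs $V_+,V_-,V_0$. Define
$$\overline\Theta:=\sup\frac1n\Big[I(Z^n;V_+^n)+I(Z^n;V_-^n)-2H(V_0^n)\Big],$$
$$\underline\Theta:=\sup\frac1n\Big[2\min_\pm I(Z^n;V_\pm^n)-2H(V_0^n)\Big].$$
Both suprema are over $n$ and laws of $Z^n$ with $U^n$ uniform. In $\underline\Theta$ we also require $A^n$ to be a function of $U^n$. Thus $\underline\Theta\le\overline\Theta$.

**Lemma 5.** *Given a subgroup test and a rational $\varepsilon>0$, one can compute three rational channels and rationals $\alpha>0$ and $\beta$ such that*
$$\operatorname{val}-\varepsilon\le\alpha\underline\Theta+\beta\le\alpha\overline\Theta+\beta\le\operatorname{val}+\varepsilon .$$

Lemma 5 is proved in Section V. The next lemma says that an encoder cannot cancel interference that passes through a random map unknown to it.

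**Lemma 6.** *Given $\mathcal Y$ and a rational $\eta\in(0,1)$, the following holds for all $q$ above a computable threshold. Let $(Y,C)\in\mathcal Y^n\times\mathbb Z_q^n$ have any law. Let $\pi_1,\dots,\pi_n:\mathcal Y\to\mathbb Z_q$ be independent uniformly random maps, independent of $(Y,C)$ and applied letterwise. Then*
$$H(C+\pi(Y)\,|\,\pi)\ge H(Y)+\tfrac12H(C|Y)-\eta n .$$

The proof is in Appendix B.

Fix three rational channels and a rational $\eta\in(0,1/2)$. Choose $q$ so that Lemma 6 applies to both $\mathcal V_0$ and $\mathcal Z$, and so that $\log q\ge1+\log\max(|\mathcal V_0|,|\mathcal U|)$. We define a three-receiver network.

- The data are $M=(M_1,M_2)$, with independent components on $[q]$ of entropies $r_1,r_2$. Receiver 1 demands $M_1$. Receivers 2 and 3 demand $M_2$.
- Identify $\mathcal A$ with a cyclic group and put $\mathcal J=\mathcal A\times\mathbb Z_q^2$. The state is $N=(U,K)$, uniform on $\mathcal U\times\mathcal J$.
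- The effective input is $\Xi=(A,C_1,C_2):=J+K$. The symbol $Z=(U,A)$ is sent through the three channels independently.
- With fresh independent uniformly random maps $\pi^{(1)}:\mathcal V_0\to\mathbb Z_q$ and $\pi^{(2)},\pi^{(3)}:\mathcal Z\to\mathbb Z_q$, the outputs are
$$\begin{aligned}
B_1&=\big(\pi^{(1)},\,C_1+\pi^{(1)}(V_0)\big),\\
B_2&=\big(V_-,\,\pi^{(2)},\,C_2+\pi^{(2)}(Z)\big),\\
B_3&=\big(V_+,\,\pi^{(3)},\,C_2+\pi^{(3)}(Z)\big).
\end{aligned}$$

Put $\Lambda=4\log q-2\log|\mathcal U|$.

### C. Proof Steps

**Lemma 7.** *Let $A^{n_0}$ be a function of a uniform $U^{n_0}$. Suppose that*
$$r_1<\log q-\tfrac1{n_0}H(V_0^{n_0}),\qquad r_2<\log\frac q{|\mathcal U|}+\tfrac1{n_0}\min_\pm I(Z^{n_0};V_\pm^{n_0}).\tag{4}$$
*Then the network has schemes whose success probability tends to one along the multiples of $n_0$.*

*Proof.* The encoder knows the state, so it controls $\Xi$. Let it apply the given function to each sub-block of length $n_0$. Then $C_1\to B_1$, $C_2\to B_2$ and $C_2\to B_3$ are memoryless channels on sub-blocks. With uniform inputs,
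$$I(C_1;B_1)\ge n_0\log q-H(V_0),$$
$$I(C_2;B_2)\ge n_0\log q-H(Z|V_-),\qquad I(C_2;B_3)\ge n_0\log q-H(Z|V_+).$$
Also $H(Z)=n_0\log|\mathcal U|$. Compress $M_1$ and $M_2$, and send them with random codes on $C_1$ and $C_2$. ∎

**Lemma 8.** *From the alphabet sizes and $\eta$, one can compute a rational $\delta>0$ with the following property. Let $M,N,J,B$ be sequences of length $n$ with joint law $Q$. Let $G$ be any further finite random variable, and let $S$ be a function of $(G,M,N)$. Suppose that*
$$D(Q_{MN|G}\|P_{MN}^n|Q_G)+D(Q_{B|GMNJ}\|W^n|Q_{GMNJ})\le n\delta,$$
$$H(M_1|B_1)=H(M_2|B_2)=0,$$
$$H(G,M_2|S,J,B_3)\le H(G)-H(S)+n\delta .$$
*Then $2r_1+2r_2\le\Lambda+\overline\Theta+5\eta$.*

The proof is in Appendix C.

**Proof of Theorem 3.** Suppose that an algorithm with error at most $\Gamma_0$ exists. Fix three rational channels and $\eta$, and choose $q$ and $\delta$ as above. Choose an integer $r$ with $r\delta>2\Gamma_0+2$.

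For rational data distributions, consider the $r$-fold product of the network, which has $m^r$ inputs. Form its associated source, taking $\ell$ from Lemma 2(ii) with accuracy $1$. This is a simple instance. Its exponent satisfies two implications.

(a) If (4) holds for some $n_0$ and some function, then $E\le r\log m$. This follows from Lemmas 7 and 2(i).

(b) If $E<r\log m+r\delta-1$, then $2r_1+2r_2\le\Lambda+\overline\Theta+5\eta$. Indeed, (2) gives $\Delta\le rn\delta$ for some $n$. By (3) and the success of users 1 and 2, Lemma 8 then applies with length $rn$.

The assumed algorithm gives a procedure that accepts whenever $E\le r\log m$ and rejects whenever $E\ge r\log m+r\delta-1$.

Take a finite family of rational pmfs on $[q]$ whose entropies meet every open subinterval of $[0,\log q]$ of length $\eta$. Run the procedure on each pair of pmfs from this family. The right sides of (4) lie in $[1,\log q]$. Hence (a) and (b) show that the largest value of $2r_1+2r_2-\Lambda$ among accepted pairs lies in
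$$[\underline\Theta-4\eta,\ \overline\Theta+5\eta].$$

Apply this to the channels of Lemma 5, with $\eta\le\varepsilon/(5\alpha)$. We obtain the sofic value to within $3\varepsilon$, allowing $\varepsilon$ for numerical evaluation. This contradicts Theorem 1. For $k>3$, append users with zero rate and identically zero distortion. ∎

## V. Proof of Lemma 5

In this section, $O(\cdot)$ hides constants that are computable from the test. They do not depend on $n$, on the input law, or on the parameters $\delta,\gamma,t\in(0,1]$.

### A. Three Gaussian Channels

Expand
$$f(x)=\sum_{I\subseteq\mathcal K}f_I\prod_{w\in I}x_w,$$
and put $\bar f=1+\sum_I|f_I|$. Note that $\sum_If_I=f(\mathbf 1)$.

Let $\mathcal W$ be a ball of radius at least one about the identity $e$ of $\mathbb F$ that contains $\mathcal K$. Let $\mathcal C=\{0\}\sqcup\mathcal K$ be a set of colors. An input letter is
$$Z=(Z^c_w)_{c\in\mathcal C,\,w\in\mathcal W}\in\{\pm1\}^{\mathcal C\times\mathcal W}.$$
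Its component $U$ consists of the signs $U^c:=Z^c_e$, and $A$ consists of the other signs. An action $\sigma$ on $[n]$ defines an *intended law*, under which $U^n$ is uniform and
$$Z^c_{w,i}=U^c_{\sigma_w(i)}.$$

We use pairs of features $(\varphi_g^+,\varphi_g^-)$ of two kinds.

1. For $g=(c,w)$ with $c\in\mathcal C$ and $w\ne e$, put $\varphi_g^+=Z^c_e$ and $\varphi_g^-=Z^c_w$.
2. For $g=(c,w,v)$ with $c\in\mathcal K$ and $w,v,wv\in\mathcal W$, put $\varphi_g^+=Z^0_eZ^c_w$ and $\varphi_g^-=Z^0_vZ^c_{wv}$.

Under an intended law, $(\varphi_g^-(Z_i))_i$ is a fixed permutation of $(\varphi_g^+(Z_i))_i$. The permutation is $\sigma_w$ for the first kind and $\sigma_v$ for the second.

Give the pairs of the second kind weights $\lambda_g$ that are distinct powers of two, with sum $\lambda_*$. Number the pairs of the first kind $1,\dots,g_1$, and give them weights
$$\lambda_g=\lambda_0+(g_1+1)^g,\qquad \lambda_0=g_1(g_1+1)^{g_1}+2\kappa\lambda_*+1.$$

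*Within either kind, a sum of weights of distinct pairs determines those pairs.* For the first kind more is true: such a sum has only one representation as a nonnegative integer combination of first-kind weights. Indeed, a sum of $u$ distinct weights is less than $(u+1)\lambda_0$, so any representation has at most $u\le g_1$ terms. Division by $\lambda_0$ then determines the number of terms, and the base-$(g_1+1)$ digits of the remainder determine the multiplicities.

We also use *test features* $\theta_I=\prod_{w\in I}Z^w_eZ^w_w$ for $I\subseteq\mathcal K$. For a law $\mu$ of $Z^n$, put
$$\tau(\mu):=\frac1n\sum_{i,I}f_I\,\big(\mathbb E_\mu\theta_I(Z_i)\big)^2\le\bar f.$$
The intended law of $\sigma$ has $\tau=\operatorname{val}(\sigma)$. If two laws can be coupled so that an expected fraction $\rho$ of their letters differ, then their values of $\tau$ differ by $O(\rho)$.

For $s\in[-1,1]$, consider the channel that observes, in independent Gaussian noise,
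$$\varphi_g^\pm\ \text{ at SNR }\ t\lambda_g(2\pm s),\qquad \theta_I\ \text{ at SNR }\ \gamma t^2(\bar f-f_Is^2).$$
Let $\mathsf I(s)$ be the mutual information over $n$ uses, and let $\mu_s$ be the random posterior law of $Z^n$. Let $u_n$ be the uniform law on $\mathcal U^n$, and put $\mathsf D(\mu)=D(\mu_{U^n}\|u_n)/n$. If $U^n$ is uniform, then
$$\mathbb E\,\mathsf D(\mu_s)\le \mathsf I(s)/n=O(t).\tag{5}$$
The quantity of interest is
$$\mathsf V:=f(\mathbf 1)+\frac{\mathsf I(1)+\mathsf I(-1)-2\mathsf I(0)}{\gamma t^2n}.$$

### B. Value of an Intended Law

Under an intended law, the two features of each pair are the same random variables in a different order. Hence $\mathsf I(1)=\mathsf I(-1)$, and the contributions of the pairs to $\mathsf I'(s)$ cancel. By (T3),
$$\mathsf I'(s)=\gamma t^2ns\,\big(\mathbb E\,\tau(\mu_s)-f(\mathbf 1)\big),\qquad\text{so}\qquad \mathsf V=\int_0^12s\,\mathbb E\,\tau(\mu_s)\,ds.$$
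Each letter of $U^n$ affects at most $|\mathcal W|$ letters of $Z^n$. Thus (T2) and (5) give
$$\mathsf V\ge\operatorname{val}(\sigma)-O(\sqrt t).\tag{6}$$

### C. Upper Bound for All Laws

List all features at all times as $(\Phi_a)$. Let $\nu_a$ be the derivative in $s$ of the SNR of $\Phi_a$, divided by $t$. Thus $\nu_a=\pm\lambda_g$ for the features $\varphi_g^\pm$, and $\nu_a=O(t)$ for test features. With $\tilde\Phi_a=\Phi_a-\mathbb E_\mu\Phi_a\in L^2(\mu)$, put
$$\Omega_s(\mu):=\sum_{a,b}\nu_a\nu_b\operatorname{Cov}_\mu(\Phi_a,\Phi_b)^2=\Big\|\sum_a\nu_a\,\tilde\Phi_a\otimes\tilde\Phi_a\Big\|_2^2\ge0.$$
By (T3),
$$\mathsf I''(s)=t^2\,\mathbb E\Big[-\tfrac12\Omega_s(\mu_s)+\gamma n\big(\tau(\mu_s)-f(\mathbf 1)\big)\Big].$$
Therefore
$$\mathsf V=\int_{-1}^1(1-|s|)\,\mathbb E\Big[\tau(\mu_s)-\frac{\Omega_s(\mu_s)}{2\gamma n}\Big]ds.\tag{7}$$

The following rigidity statement is proved in Appendix D.

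**Lemma 9.** *If $t\le\delta$, $\mathsf D(\mu)\le\delta$ and $\Omega_s(\mu)\le\delta n$, then $\tau(\mu)\le\operatorname{val}+O(\delta^{1/16})$.*

Take $\gamma=\delta/(2\bar f)$ and $t=\delta^2$, and let $U^n$ be uniform. If $\Omega_s(\mu_s)>\delta n$, the bracket in (7) is nonpositive. By (5), the event $\mathsf D(\mu_s)>\delta$ has probability $O(\delta)$, and the bracket is always at most $\bar f$. In all other cases Lemma 9 applies. Hence
$$\mathsf V\le\operatorname{val}+O(\delta^{1/16}).\tag{8}$$
Choose a rational $\delta$ that makes the errors in (6) and (8) at most $\varepsilon/2$.

### D. Finite Output Alphabets

Put $\xi=\varepsilon\gamma t^2/12$. Replace the channels with $s=1,-1,0$ by rational channels with finite outputs $V_+,V_-,V_0$ that satisfy two conditions.

- For every input pmf, the single-letter mutual information changes by less than $\xi$.
- Every row of the channel to $V_0$ has entropy within less than $\xi$ of one rational number $h_0$.

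Such channels are obtained by quantizing into small equal cubes, merging the cubes outside a large box, and rounding the probabilities. They can be found by enumeration, because the conditions are strict inequalities between computable quantities.

Replace the $n$ outputs one at a time. Conditioned on the other outputs, each replacement is a single-letter comparison under the posterior of that input letter. Thus each $n$-letter mutual information changes by at most $n\xi$, whatever the input law. Also,
$$|H(V_0^n)-I(Z^n;V_0^n)-nh_0|\le n\xi.$$
Now take $\alpha=1/(\gamma t^2)$ and $\beta=f(\mathbf 1)+2\alpha h_0$. The total additional error is at most $6\alpha\xi=\varepsilon/2$. Lemma 5 follows from (8), from (6), and from the equality $\mathsf I(1)=\mathsf I(-1)$ for intended laws. ∎

## VI. Conclusion

For three or more users, the exact strong converse exponent of causal successive refinement cannot be approximated by any algorithm, although the rate-distortion region is single-letter. This answers the question of [1] in the negative. The cause is that, conditioned on success, past side information can carry messages about the future of the source.

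Two questions remain. Theorem 4 applies to two users, but our proof of Theorem 3 needs three receivers, so we do not know whether the two-user exponent is computable. We also do not know whether some single rational instance has a noncomputable exponent.

## Appendix

### A. Proof of Lemma 2

**Claim (i).** Use $u$ blocks of length $b$. In each block but the last, the encoder applies the scheme to the state of that block and the data of the *next* block. This gives target inputs $J_i^*$. In the last block the targets are arbitrary.

The encoder sends the labels $L_i(J_i^*)$. User $k$ outputs the certificate $(J_i,T_i(J_i),L_i(J_i^*))$. Since $L_i$ is injective, the certificate is valid exactly when $J_i=J_i^*$. This occurs at all times with probability $m^{-ub}$, whatever the source sequence is.

Conditioned on this event, the outputs $B$ follow the network law with input $J^*$. Each user decodes its demand for a block before that block begins, so causality is respected. All users guess the most likely data for the first block. Hence
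$$\mathrm P_{\rm c}^*(ub)\ge m^{-ub}|\mathcal M|^{-b}p^{u-1}.$$
Letting $u\to\infty$ proves the claim. Guessing all the data shows in the same way that
$$c_n\le n\log(m|\mathcal M|).\tag{9}$$

**Claim (ii).** Fix values of $(S,J^n,B_k^n)$, and run decoder $k$ on these values with a uniform $G^n$. Given $G^{i-1}$, the certificate at time $i$ depends on $G_i$ only through $T_i(J_i)$. It is therefore valid with probability at most $1/\ell$. So at most $|\mathcal G|^n\ell^{-n}$ sequences $G^n$ make all certificates valid. Under $Q$ this gives
$$H(G|S,J,B_k)\le n\log|\mathcal G|-n\log\ell.$$
Moreover, $n\log|\mathcal G|\le H(G)+\Delta$ and $H(S)\le n\log\ell$. Under $Q$, the demand $\psi_k(M)$ is a function of $(G,S,J,B_k)$. These facts prove (3).

Now run the decoder twice with the same $S$ and $G^n$, on fixed values $(J,B_k)$ and $(J',B_k')$. Consider a time with $J_i\ne J_i'$, and condition on $G^{i-1}$.

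- The probability that the two certificates name different inputs and are both valid is at most $1/(\ell(\ell-1))\le2/\ell^2$.
- If they name the same input and are both valid, one run has guessed a tag that it did not see, as well as a label. This has probability at most $2/\ell^2$.

Thus both runs are valid at all times with probability at most $\ell^{-n}(4/\ell)^{d_{\rm H}(J,J')}$.

Under $Q$, let $(J',B')$ be a conditionally independent copy of $(J,B)$ given $X$. Both runs are then valid almost surely. With $\mathsf R=(S,J,B_k,J',B_k')$, we obtain
$$H(G|\mathsf R)\le n\log|\mathcal G|-n\log\ell-\log(\ell/4)\,\mathbb E\,d_{\rm H}(J,J').$$
On the other hand, $D(Q\|P)=c_n$, where $P$ is the unconditioned law. Hence
$$H(G|\mathsf R)\ge H(G)-H(\mathsf R)\ge n\log|\mathcal G|-c_n-n\log\ell-2n\log(m|\mathcal B_k|).$$
Combining these bounds with (9),
$$\frac1n\,\mathbb E\,d_{\rm H}(J,J')\le\frac{\log(m^3|\mathcal M||\mathcal B_k|^2)}{\log(\ell/4)}.$$
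By (T1), a computable choice of $\ell$ gives
$$H(J|X)=H(J|X,J')\le H(J|J')\le\eta n.$$
Finally, the chain rule gives $c_n=\Delta+n\log m-H(J|X)$, which proves (2). ∎

### B. Proof of Lemma 6

Put $B=C+\pi(Y)$. Then
$$H(B|\pi)=H(Y,C)-H(Y|B,\pi).$$
Let $(Y',C')$ be a conditionally independent copy of $(Y,C)$ given $(B,\pi)$. At every time, $\pi_i(Y_i)-\pi_i(Y_i')=C_i'-C_i$. Given the four sequences, $\pi$ is thus confined to a set of probability at most $q^{-d_{\rm H}(Y,Y')}$. Since $\pi$ is independent of $(Y,C)$,
$$\log q\cdot\mathbb E\,d_{\rm H}(Y,Y')\le I(\pi;Y',C'|Y,C)\le H(Y',C')=H(Y,C).$$
Apply (T1) with $a=\eta/2$, and put $\rho=\log(2|\mathcal Y|/\eta)/\log q$. Then
$$H(Y|B,\pi)\le H(Y|Y')\le\eta n/2+\rho H(Y,C).$$
The lemma follows once $\rho\le1/2$ and $\rho\log|\mathcal Y|\le\eta/2$. ∎

### C. Proof of Lemma 8

We first restore the true source and channel laws, keeping $(G,S,J)$ unchanged.

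1. Given $G$, use (T2) to couple $(M,N)$ with a pair $(\tilde M,\tilde N)$ of law $P_{MN}^n$, conditionally independently of $(J,B)$ given $(G,M,N)$.
2. Given $(G,M,N,J)$, couple $B$ with a sample from $W^n(\cdot|J,N)$.
3. At the times where $\tilde N_i\ne N_i$, redraw that sample from $W(\cdot|J_i,\tilde N_i)$. Call the result $\tilde B$.

The expected fraction of letters of $(M,N,B)$ that change is at most $\sqrt\delta$. By (T1), any component of the old sequences and the corresponding new component have conditional entropy at most $n\zeta$ in both directions. Here $\zeta=\zeta(\delta)$ depends only on $\delta$ and the alphabet sizes, and tends to zero computably. Choose $\delta$ with $\delta+8\zeta\le\eta$.

We now drop the tildes. The variables $G,M_1,M_2,U,K$ are independent, and the last four have their true laws. Given $(G,S,M,N,J)$, the outputs follow the true channel. The hypotheses give
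$$nr_1\le I(M_1;B_1)+2n\zeta,\tag{10}$$
$$nr_2\le I(M_2;B_2|M_1)+2n\zeta,\tag{11}$$
$$nr_2+H(S)\le I(G,M_2;S,J,B_3|M_1)+n\delta+2n\zeta.\tag{12}$$

Put $\mathsf F=(G,M,U)$. Since $B_3-(\mathsf F,\Xi)-(S,J)$ is a Markov chain,
$$I(G,M_2;S,J|B_3,M_1)\le I(\mathsf F,\Xi;S,J)\le H(S)+n\log m-H(J|\mathsf F,\Xi).$$
Because $\Xi=J+K$, we have $H(J|\mathsf F,\Xi)=H(K|\mathsf F,\Xi)\ge n\log m-H(\Xi|\mathsf F)$. So (12) implies
$$nr_2\le I(G,M_2;B_3|M_1)+H(\Xi|\mathsf F)+n\delta+2n\zeta.\tag{13}$$
The term $H(\Xi|\mathsf F)$ bounds what user 3 gains from its message and from seeing $J$. We show that it is cancelled by losses at the three receivers.

Applying Lemma 6 conditionally on $M_1$,
$$I(M_1;B_1)\le n\log q-H(V_0|M_1)-\tfrac12H(C_1|A,\mathsf F)+\eta n.\tag{14}$$
Here we used $H(C_1|V_0,M_1)\ge H(C_1|V_0,A,\mathsf F)=H(C_1|A,\mathsf F)$.

Next, let $(\mathsf M,B',V)$ be either $(M_2,B_2,V_-)$ or $((G,M_2),B_3,V_+)$. Applying Lemma 6 conditionally on $(V,\mathsf M,M_1)$,
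$$\begin{aligned}
I(\mathsf M;B'|M_1)&\le I(\mathsf M;V|M_1)+n\log q-H(Z|V,\mathsf M,M_1)-\tfrac12H(C_2|Z,V,\mathsf M,M_1)+\eta n\\
&=I(Z;V|M_1)+n\log q-H(Z|\mathsf M,M_1)-\tfrac12H(C_2|Z,\mathsf M,M_1)+\eta n\\
&\le I(Z;V|M_1)+n\log\frac q{|\mathcal U|}-H(A|\mathsf F)-\tfrac12H(C_2|A,\mathsf F)+\eta n.
\end{aligned}\tag{15}$$
The equality holds because $V$ is generated from $Z$ alone.

Add twice (10) to (11) and (13), and substitute (14) and (15). The negative terms satisfy
$$2H(A|\mathsf F)+H(C_1|A,\mathsf F)+H(C_2|A,\mathsf F)\ge H(\Xi|\mathsf F).$$
Since $U$ is uniform given $M_1$, we also have
$$I(Z;V_+|M_1)+I(Z;V_-|M_1)-2H(V_0|M_1)\le n\overline\Theta .$$
Therefore $2r_1+2r_2\le\Lambda+\overline\Theta+4\eta+\delta+8\zeta$. ∎

### D. Proof of Lemma 9

Put $\Psi^\pm=(\sqrt{\lambda_g}\,\varphi_g^\pm(Z_i))_{g,i}$, and let $\tilde\Psi^\pm$ be the centered vectors. Call a law *$\rho$-balanced* if some matrix $\mathsf O$ of operator norm at most one satisfies
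$$\mathbb E|\tilde\Psi^+-\mathsf O\tilde\Psi^-|^2\le\rho^2n,\qquad \mathbb E|\tilde\Psi^--\mathsf O^{\mathsf T}\tilde\Psi^+|^2\le\rho^2n.$$
Changing an expected fraction $\rho'$ of the letters increases $\rho$ by $O(\sqrt{\rho'})$ and changes $\tau$ by $O(\rho')$.

For a function $\chi$, put $m^\pm(\chi)=|\mathbb E[\Psi^\pm\chi]|^2$. Under a $\rho$-balanced law, every orthonormal family of mean-zero functions satisfies
$$\sum_\chi|m^+(\chi)-m^-(\chi)|=O(\rho n).\tag{16}$$
Indeed, $\mathsf O$ is a contraction, so Bessel's inequality gives $\sum_\chi(\sqrt{m^+}-\sqrt{m^-})^2\le2\rho^2n$. It also gives $\sum_\chi m^\pm=O(n)$. Cauchy–Schwarz then yields (16).

**Step 1: $\mu$ is balanced.** Define operators on $L^2(\mu)$ by
$$F_\pm h=\big(\sqrt{|\nu_a|}\,\mathbb E[\tilde\Phi_ah]\big)_{a:\,\pm\nu_a>0}.$$
The operator $F_+^*F_+-F_-^*F_-$ has rank $O(n)$ and squared Hilbert–Schmidt norm $\Omega_s(\mu)\le\delta n$. Its trace norm is therefore $O(\sqrt\delta\,n)$.

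Take polar decompositions $F_\pm=\mathsf O_\pm|F_\pm|$, and put $\mathsf O=\mathsf O_+\mathsf O_-^*$. By (T4), both $\|F_+-\mathsf OF_-\|_2^2$ and $\|F_--\mathsf O^{\mathsf T}F_+\|_2^2$ are $O(\sqrt\delta\,n)$. The test features have total squared norm $O(tn)$. Removing them, and restricting $\mathsf O$ to the remaining block, shows that $\mu$ is $O(\delta^{1/4})$-balanced.

By (T2), we can make $U^n$ exactly uniform by changing an expected fraction at most $\sqrt\delta$ of the letters. The new law is still $O(\delta^{1/4})$-balanced.

**Step 2: every coordinate is nearly a copy of one sign.** Put
$$x^c_{w,i}=1-\sum_{c',j}\big(\mathbb E\,Z^c_{w,i}U^{c'}_j\big)^2,\qquad \mathsf x=\sum_{c,w,i}x^c_{w,i}.$$
Note that $x^c_{e,i}=0$. By (T5), each $Z^c_{w,i}$ is within squared distance $\kappa x^c_{w,i}$ of some $\pm U^{c'}_j$.

A product of two such signs is orthogonal to every $U^{c'}_j$. Consider a second-kind feature whose two factors have deficits $x$ and $x'$. Its projection on the span of the $U^{c'}_j$ therefore has squared norm at most $2\kappa(x+x')$. Applying (16) to the family $(U^c_j)$ gives
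$$O(\delta^{1/4}n)\ge\sum_\chi\big(m^+(\chi)-m^-(\chi)\big)\ge(\lambda_0-2\kappa\lambda_*)\,\mathsf x\ge\mathsf x .$$
Replace each $Z^c_{w,i}$ with $w\ne e$ by its approximating sign. This changes an expected fraction $O(\delta^{1/4})$ of the letters, so the new law is $O(\delta^{1/8})$-balanced.

**Step 3: the copies form permutations.** Every feature is now, up to sign, a product of the $U^c_j$. Second-kind features have even degree. For $\chi=U^c_j$, we thus have
$$m^+(\chi)=\sum_{w\ne e}\lambda_{(c,w)},\qquad m^-(\chi)=\sum_{c',\,w\ne e}\lambda_{(c',w)}\,\#\{i:Z^{c'}_{w,i}=\pm\chi\}.$$
These are integers, so by (16) they agree for all but $O(\delta^{1/8}n)$ pairs $(c,j)$. When they agree, uniqueness of representation shows that for each $w\ne e$ exactly one $i$ has $Z^c_{w,i}=\pm U^c_j$.

For fixed $(c,w)$, this correspondence between $j$ and $i$ is injective. Extend it to a permutation $\sigma^c_w$ of $[n]$, and put $\sigma_e^c=\mathrm{id}$. After changing $O(\delta^{1/8}n)$ more letters, we have
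$$Z^c_{w,i}=\pm U^c_{\sigma^c_w(i)}\qquad\text{for all }c,w,i,$$
with fixed signs. The resulting law is $O(\delta^{1/16})$-balanced.

**Step 4: the permutations form an approximate action.** For $c\in\mathcal K$ and $\chi=U^0_jU^c_l$,
$$m^+(\chi)=\sum_{w,v}\lambda_{(c,w,v)}\mathbf 1\{l=\sigma^c_w(j)\},\qquad m^-(\chi)=\sum_{w,v}\lambda_{(c,w,v)}\mathbf 1\{l=\sigma^c_{wv}(\sigma^0_v)^{-1}(j)\}.$$
By (16), these agree for all but $O(\delta^{1/16}n)$ choices of $\chi$. When they agree, the indicators agree term by term, because the weights are distinct powers of two.

Write $\approx$ for agreement outside $O(\delta^{1/16}n)$ points. We have shown that
$$\sigma^c_{wv}\approx\sigma^c_w\circ\sigma^0_v\qquad\text{whenever }w,v,wv\in\mathcal W.$$
Taking $w=e$ gives $\sigma^c_v\approx\sigma^0_v$. Taking $w=v^{-1}$ gives $\sigma^0_{v^{-1}}\approx(\sigma^0_v)^{-1}$.

Let $\sigma$ be the action of $\mathbb F$ that agrees with $\sigma^0$ on the generators. Induction on word length gives $\sigma^c_w\approx\sigma_w$ for all $c\in\mathcal C$ and $w\in\mathcal W$.

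Under the final law, distinct colors are independent, so
$$(\mathbb E\,\theta_I(Z_i))^2=\prod_{w\in I}\mathbf 1\{\sigma^w_w(i)=i\}.$$
Its value of $\tau$ is therefore $\operatorname{val}(\sigma)+O(\delta^{1/16})$. The earlier modifications changed $\tau$ by $O(\delta^{1/8})$ in total. Hence $\tau(\mu)\le\operatorname{val}+O(\delta^{1/16})$. ∎
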